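\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hO}{\widehat{O}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\BDG}{BDG}

\begin{document}
\title{\bf The Condition Number Threshold in Low-rank Factorization for Synchronization: Where $2p/(d+1)$ Is Exact and Where It Fails}
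\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal group synchronization asks for $n$ elements of $\Od(d)$ given noisy measurements of their ratios. When its semidefinite relaxation is tight, the rank-$p$ Burer-Monteiro factorization has no spurious local minimizers, provided that the certificate matrix is well conditioned. Ling proved this for condition numbers up to $(p+d-2)/(2d)$, later improved the bound, and conjectured that the true threshold is $2p/(d+1)$. We show that the answer depends on the ratio $p/d$. For every $d$ and every $p\geq 3(d+1)/2$, the threshold is exactly $2p/(d+1)$. This determines the optimal rank for every condition number $\kappa\geq3$. In general, however, the conjecture is false: for large $d$ it fails at all ranks $d<p\leq1.1d$, and it fails by a constant factor when $p/d$ tends to any limit strictly between $1$ and $(3+\sqrt2)/4$. For the remaining ranks, we prove that the threshold is at least $5/6-o(1)$ times the conjectured value as $p-d\to\infty$.
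\end{abstract}

\noindent\textbf{MSC numbers}: 90C22, 90C26, 90C46, 34C15

\section{Introduction}

In orthogonal group synchronization, one observes
\[
A_{ij}=O_iO_j^\top+\text{noise},\qquad O_i\in\Od(d),\quad 1\leq i,j\leq n,
\]
and wishes to estimate the $d\times d$ orthogonal matrices $O_i$. The case $d=1$ contains $\mathbb{Z}_2$-synchronization and community detection. Larger $d$ arises in the alignment of images and point clouds.

\paragraph{Convex relaxation and low-rank factorization}
Let $A\in\RR^{nd\times nd}$ be the symmetric matrix with blocks $A_{ij}$. The semidefinite relaxation (SDR) of the least squares estimator maximizes $\lag A,X\rag$ over $X\succeq0$ with diagonal blocks $X_{ii}=I_d$. Its unique solution is $\hO\hO^\top$, with $\hO\in\Od(d)^{\otimes n}$, if the certificate matrix satisfies
\begin{equation}\label{def:cert}
L:=\BDG(A\hO\hO^\top)-A\succeq0,\qquad L\hO=0,\qquad\lambda_{d+1}(L)>0.
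\end{equation}
Here $\BDG$ keeps and symmetrizes the diagonal blocks, and $\lambda_{d+1}$ is the $(d+1)$-th smallest eigenvalue. We assume~\eqref{def:cert} throughout, and write
\[
\kappa(L)=\lambda_{\max}(L)/\lambda_{d+1}(L).
\]
The Burer-Monteiro factorization~\cite{BM03} replaces the SDR by the smaller, nonconvex program
\begin{equation}\label{def:bm}
\min_{S\in\St(p,d)^{\otimes n}}~-\tfrac12\lag A,SS^\top\rag,\qquad \St(p,d)=\{S_i\in\RR^{d\times p}:S_iS_i^\top=I_d\}.
\end{equation}
We call its landscape \emph{benign} if every second order critical point (SOCP) satisfies $SS^\top=\hO\hO^\top$. In that case every local minimizer is global.

\paragraph{Optimization landscape}
For generic data, a rank of order $d\sqrt n$ excludes spurious SOCPs~\cite{BVB20}, and bounds of this type are essentially optimal without further assumptions~\cite{WW20}. Much smaller ranks suffice for structured data~\cite{BBV16,MTG20,MB24}. Ling~\cite{L23} found a criterion that involves the certificate alone: the landscape is benign if
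\begin{equation}\label{eq:ling}
\kappa(L)\leq\frac{p+d-2}{2d}.
\end{equation}
For $d=1$, following the refinements in~\cite{MABB24}, Rakoto Endor and Waldspurger~\cite{EW24} obtained the optimal condition $\kappa(L)<p$. McRae~\cite{M25} extended it to diagonally preconditioned certificates.

For $d\geq2$, the closest earlier work is~\cite{L26}, where Ling replaces the right side of~\eqref{eq:ling} by a larger number $\alpha_G(p,d)$. That paper also exhibits a spurious SOCP, a ``twisted state'', with $\kappa(L)=2p/(d+1)$, and shows that this value is optimal among points with $\hO^\top S=0$. Its Conjecture~2.11 predicts a positive answer to the following question:
\[
\text{\em Is the landscape benign whenever }\kappa(L)<2p/(d+1)\,?
\]

We prove that the answer is yes if $p\geq3(d+1)/2$, and no if $d$ is large and $p/d$ is close to $1$. Thus the twisted states are the worst case once the rank exceeds $d$ by about one half, and some excess proportional to $d$ is necessary for this to hold. We also give a guarantee for every $p>d$ which, for large $p-d$, doubles~\eqref{eq:ling}.

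\section{Main theorems}

We write $\lag X,Y\rag=\Tr(X^\top Y)$, and use $\|X\|_F$ and $\|X\|$ for the Frobenius and operator norms. For $p>d$, define the threshold
\[
\kappa_*(p,d):=\inf\{\kappa(L):\ \text{\eqref{def:cert} holds and the landscape of~\eqref{def:bm} is not benign}\},
\]
where the infimum is over all $n$ and $A$. In this notation,~\cite[Theorem 2.9]{L26} gives $\kappa_*(p,d)\leq2p/(d+1)$, and the conjecture asserts equality.

\subsection{Theorem for $p\geq3(d+1)/2$}

\begin{theorem}\label{thm:main}
Let $d\geq1$ and $p\geq3(d+1)/2$, and assume~\eqref{def:cert}. The landscape of~\eqref{def:bm} is benign if
\[
\frac{\lambda_{\max}(L)}{\lambda_{d+1}(L)}<\frac{2p}{d+1}.
\]
The statement fails if equality is allowed. In particular, $\kappa_*(p,d)=2p/(d+1)$.
\end{theorem}

Equivalently, fix any $\kappa\geq3$. A rank $p>d$ makes all instances with $\kappa(L)\leq\kappa$ benign if and only if $p>\kappa(d+1)/2$. By comparison,~\eqref{eq:ling} asks for $p\geq(2\kappa-1)d+2$, which is about four times as large when $\kappa$ and $d$ are large. For $d=1$, the theorem agrees with~\cite{EW24}. The table compares the admissible condition numbers in some small cases.
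\begin{center}
\begin{tabular}{c|cccc}
$(d,p)$ & $(2,5)$ & $(3,6)$ & $(4,8)$ & $(5,9)$\\\hline
Bound~\eqref{eq:ling} of~\cite{L23} & $1.25$ & $1.17$ & $1.25$ & $1.20$\\
$\alpha_G(p,d)$, from~\cite[Table 1]{L26} & $1.85$ & $1.47$ & $1.48$ & $1.36$\\
Theorem~\ref{thm:main} (optimal) & $10/3$ & $3$ & $16/5$ & $3$
\end{tabular}
\end{center}

The following form is convenient when $L$ concentrates. It follows from $\kappa(L)\leq(1+\alpha)/(1-\alpha)$.

\begin{corollary}\label{cor:main}
Assume~\eqref{def:cert}, $p\geq3(d+1)/2$, and $\|L-r(I_{nd}-n^{-1}\hO\hO^\top)\|\leq\alpha r$ for some $r>0$. The landscape is benign if $\alpha<(2p-d-1)/(2p+d+1)$, and in particular if $\alpha<1/2$.
\end{corollary}

\paragraph{Example: $\Od(d)$-synchronization with Gaussian noise.}
Let $A=OO^\top+\sigma W$ with $W$ a symmetric standard Gaussian matrix. Building on~\cite{L22}, Section~3.2 of~\cite{L23} provides constants $c_0,C>0$ with the following property. If $\sigma<c_0\sqrt n/(d+\sqrt{d\log n})$, then with high probability the SDR is tight and all eigenvalues of $L$ on the orthogonal complement of $\hO$ are within $C\sigma\sqrt{n}(d+4\sqrt{d\log n})$ of $n$. On this event, Corollary~\ref{cor:main} gives a benign landscape when $p\geq3(d+1)/2$ and
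\[
\sigma<\frac{2p-d-1}{2p+d+1}\cdot\frac{\sqrt n}{C(d+4\sqrt{d\log n})}.
\]
In~\cite{L23} the first factor is $(p-d-2)/(p+3d-2)$. For $(d,p)=(3,6)$, it rises from $1/13$ to $1/2$.

\paragraph{Example: Kuramoto model on Stiefel manifolds.}
Let $A_{ij}=a_{ij}I_d$, with couplings of either sign, and let $L_0$ be the Laplacian of $(a_{ij})$. The certificate at the synchronized state is $L_0\otimes I_d$. Suppose $L_0\succeq0$ and $\lambda_{\max}(L_0)<3\lambda_2(L_0)$. Then, for every $p\geq3(d+1)/2$, all local minimizers of the energy are fully synchronized.

\subsection{Theorems for $d<p<3(d+1)/2$}

Our second result disproves the conjecture.

\begin{theorem}[\bf Counterexamples]\label{thm:counter}
Let $1<\tau<\tau_0:=(3+\sqrt2)/4\approx1.1036$.
\begin{enumerate}
\item[(a)] For all sufficiently large $d$ and all $p$ with $d<p\leq\tau d$, we have $\kappa_*(p,d)<2p/(d+1)$.
\item[(b)] If $d\to\infty$ and $p/d\to\tau$, then $\limsup\kappa_*(p,d)<2\tau$.
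\end{enumerate}
In both parts, the instances that prove the bound have a non-global local minimizer.
\end{theorem}

These minimizers are slightly correlated with $\hO$, as they must be by~\cite[Theorem 2.9(a)]{L26}. The next theorem limits how far the threshold can fall below the conjectured value.

\begin{theorem}\label{thm:all}
For all $p>d\geq1$,
\[
\kappa_*(p,d)\geq\frac{p+d-2}{d}\cdot\frac1{1+3(p-d)^{-2/5}}.
\]
\end{theorem}

If $p/d\to\tau>1$, the threshold therefore lies asymptotically between $1+\tau$ and $2\tau$. For $\tau\leq3/2$, the explicit bound of~\cite[Theorem 2.3]{L26} tends to a limit below $1.31$. Theorems~\ref{thm:main} and~\ref{thm:all} together show that $\kappa_*(p,d)\geq(5/6-o(1))\cdot2p/(d+1)$ as $p-d\to\infty$, uniformly in $d$.

Both guarantees allow a preconditioner, as introduced for $d=1$ in~\cite{M25}. That is, $\kappa(L)$ may be replaced by $\kappa(\Pi^{-1/2}L\Pi^{-1/2})$, where $\Pi=\diag(\pi_1,\dots,\pi_n)\otimes I_d$ and the $\pi_i$ are arbitrary positive weights. We prove them in this generality.

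Some questions remain open. We do not determine $\kappa_*(p,d)$ for $d\geq2$ and $p<3(d+1)/2$. Theorem~\ref{thm:all} improves on earlier bounds only when $p-d$ is large, and Theorem~\ref{thm:counter} says nothing about small $d$. The critical ratio $p/d$ above which the formula $2p/(d+1)$ holds for large $d$ lies in $[\tau_0,3/2]$, and we do not know its value.

\section{Proofs}

The two guarantees are proved by averaging the Hessian over a family of tangent directions, as in~\cite{MMMO17,MTG20,MB24,L23,L26}. From~\cite{EW24,M25,L26} we take the idea of combining this with the first order condition. For Theorem~\ref{thm:main}, we subtract from $\hO$ a component along $S$, which is reminiscent of Zhang's analysis of unconstrained factorization~\cite{Z22}. We also let the covariance of the random direction depend on $\hO^\top S$. For Theorem~\ref{thm:all}, the directions are normalized separately at each node. Auxiliary symbols are local to each subsection.

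Replacing $S_i$ by $\hO_i^\top S_i$, we may assume $\hO_i=I_d$. The objective equals $\frac12\lag L,SS^\top\rag$ plus a constant, and $S$ is a global minimizer exactly when all $S_i$ coincide.

Normalize the weights so that $\sum_i\pi_i=1$; the unpreconditioned case is $\pi_i=1/n$. We regard a family $U=(U_i)_{i=1}^n$ of matrices as a random matrix that equals $U_i$ with probability $\pi_i$. Products are taken node by node, and $(U,V):=\E\lag U,V\rag$. Define $(\cL U)_i=\pi_i^{-1}\sum_jL_{ij}U_j$. This operator is self-adjoint, commutes with right multiplication by fixed matrices, and has the constant families as its kernel. In particular $\E\cL U=0$. We rescale it so that its nonzero eigenvalues lie in $[1/\kappa,1]$, where $\kappa$ is the condition number.

A family $V$ is tangent at $S$ if $VS^\top$ is skew-symmetric. By the standard formulas for the Riemannian gradient and Hessian (see~\cite[Section 3]{L23}), $S$ is an SOCP if and only if there is a family $\Lambda$ of symmetric $d\times d$ matrices such that $\cC:=\cL-\Lambda$ satisfies
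\begin{equation}\label{eq:socp}
\cC S=0,\qquad (V,\cC V)\geq0\quad\text{for all tangent }V.
\end{equation}
For an SOCP, put
\[
M=\E S,\quad Y=S-M,\quad N=I_d-\Lambda,\quad\mu=\|M\|_F^2,\quad y=(Y,Y)=d-\mu,\quad\lambda=\E\Tr\Lambda,
\]
and let $k=p-d$. Note that $\|M\|\leq1$, and that $S$ is non-global exactly when $y>0$.

\begin{lemma}\label{lem:basic}
If $p>d$, every SOCP satisfies $N\succeq0$, $\E NS=M$ and $\lambda=(Y,\cL Y)\geq y/\kappa$. Moreover, $(U,\cC U)\leq\E\lag N,UU^\top\rag-\|\E U\|_F^2$ for all $U$. Hence
\begin{equation}\label{eq:test}
\E\lag N,VV^\top\rag\geq\|\E V\|_F^2\quad\text{for all tangent }V.
\end{equation}
\end{lemma}
\begin{proof}
The two identities follow from $\Lambda S=\cL S=\cL Y$. The bound on $(U,\cC U)$ restates $(U,\cL U)\leq(U,U)-\|\E U\|_F^2$. To obtain $N_i\succeq0$, apply~\eqref{eq:test} to the family supported at node $i$ with $V_i=gw^\top$, where $g\in\RR^d$ and $0\neq w\in\ker S_i$.
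\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Sharpness is due to~\cite[Theorem 2.9(b)]{L26}, and is recovered in Section~\ref{ss:counter}. For the main assertion, set
\[
\theta=\frac{d+1}{2p}\leq\frac13,\qquad\rho=1-\theta,\qquad b=\frac12-\theta,\qquad\delta=1-3\theta\geq0.
\]
Suppose that $\kappa<1/\theta$ and that $S$ is an SOCP with $y>0$. We will contradict~\eqref{eq:socp}.

Let $W=I_p-\frac12M^\top M$, and define the random $d\times d$ matrices
\begin{gather*}
X=SM^\top,\qquad K=YM^\top=X-MM^\top,\qquad\Psi=SY^\top=I_d-X,\\
P=\Psi\Psi^\top,\qquad\Sigma=\tfrac12(\Psi+\Psi^\top),\qquad B=SWS^\top=I_d-\tfrac12XX^\top.
\end{gather*}
Since $\|X\|\leq1$, we have $0\preceq P\preceq2\Sigma\preceq4I_d$. We also use the random scalars
\[
x=\|X\|_F^2,\qquad\zeta=\|M(I_p-S^\top S)\|_F^2=\mu-x,\qquad v=\Tr P-y.
\]
They satisfy
\begin{equation}\label{eq:scalars}
d=y+\zeta+x,\qquad\Tr K=-\frac{v+\zeta}2,\qquad\Tr\Sigma=y+\frac{v+\zeta}2,\qquad\Tr B=d-\frac{\mu}2+\frac\zeta2.
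\end{equation}
In particular, $\E v=-\E\zeta$. Finally, put
\begin{equation}\label{eq:omega}
\omega:=\mu-\|MM^\top\|_F^2=\E(\|K\|_F^2+\zeta).
\end{equation}
The inequality $\mu^2\leq d\|MM^\top\|_F^2$ gives $d\omega\leq\mu y$.

\paragraph{Step 1: the first order condition.}
Let
\[
\Delta=(\cL-\theta)Y=\Lambda S-\theta Y,\qquad D=\Delta S^\top,\qquad\eps=(\Delta,Y),\qquad\eps_1=(\Delta M^\top,YM^\top).
\]
On families with mean zero, $0\prec\cL-\theta\preceq\rho$. Hence $\eps>0$, $0\leq\eps_1\leq\eps$ and $(\Delta,\Delta)\leq\rho\eps$. Since $\Delta(I_p-S^\top S)=\theta M(I_p-S^\top S)$, we obtain
\begin{equation}\label{eq:D}
\Lambda=\theta\Psi^\top+D,\qquad N=\rho I_d+\theta X^\top-D,\qquad\E(\|D\|_F^2+\theta^2\zeta)\leq\rho\eps.
\end{equation}
Also $\lambda=\theta y+\eps$, $\E\lag\Lambda,X\rag=0$, and $\E\lag\Lambda,XX^\top\rag=(K,\cL K)=\theta\E\|K\|_F^2+\eps_1$. With
\[
h:=\theta\omega+\rho\E\zeta+\eps_1,
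\]
this gives $\E\lag N,X\rag=\mu$ and $\E\lag N,XX^\top\rag=\mu-h$. Therefore
\begin{equation}\label{eq:means}
\E\lag\Lambda,\Psi\rag=\lambda,\qquad\E\lag N,P\rag=y-\lambda-h,\qquad\E\lag N,B\rag=d-\lambda-\frac{\mu-h}2.
\end{equation}

\paragraph{Step 2: the random direction.}
Let $\Phi\in\RR^{d\times p}$ have independent $\mathcal N(0,W)$ rows, the same $\Phi$ being used at all nodes. Project $\Psi\Phi$ onto the tangent space:
\[
V=\Psi\Phi-\tfrac12(\Psi\Phi S^\top+S\Phi^\top\Psi^\top)S=\rho\Psi\Phi+U,
\]
where $U=\Psi\Phi(\theta I_p-\frac12S^\top S)-\frac12S\Phi^\top\Psi^\top S$. Since $\cC S=0$ and $\cL\Phi=0$, we have $\cC(\Psi\Phi)=-\Lambda\Phi$. By~\eqref{eq:socp} and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:split}
0\leq(V,\cC V)\leq-\rho^2(\Psi\Phi,\Lambda\Phi)-2\rho(U,\Lambda\Phi)+\E\lag N,UU^\top\rag.
\end{equation}
For fixed $T$ of the appropriate size,
\[
\E_\Phi\Phi T\Phi^\top=\Tr(WT)I_d,\qquad\E_\Phi\Phi^\top T\Phi=\Tr(T)W,\qquad\E_\Phi\Phi T\Phi=T^\top W.
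\]
Writing $w=\Tr W=p-\mu/2$, we get
\begin{align*}
\E_\Phi U\Phi^\top&=(\theta w-\tfrac12\Tr B)\Psi-\tfrac12B\Psi,\\
\E_\Phi UU^\top&=\big(\theta^2w+(\tfrac14-\theta)\Tr B\big)P+\tfrac14(\Tr P)B+\tfrac b2(PB+BP).
\end{align*}
Let $F\geq0$ be the average over $\Phi$ of the right side of~\eqref{eq:split}, and define
\[
J=\rho\lag\Lambda,\Psi\rag+(\tfrac14-\theta)\lag N,P\rag,\qquad R=\rho\lag\Lambda,XX^\top\Psi\rag+b\lag N,PXX^\top\rag.
\]
Then
\begin{align*}
F&=-(1-\theta^2)w\lambda+\E\Big[\theta^2w\lag N,P\rag+J\Tr B+\tfrac14\Tr P\,\lag N,B\rag+\rho\lag\Lambda,B\Psi\rag+b\lag N,PB\rag\Big]\\
&=-\Big(\rho^2p-\frac{\rho\theta\mu}2\Big)\lambda+\frac{bd+\rho-b^2\mu}2\E\lag N,P\rag+\E\Big[\frac{y+v}4\lag N,B\rag+\frac{\zeta J}2-\frac R2\Big],
\end{align*}
where the second line uses~\eqref{eq:scalars} and $2\theta p=d+1$. Substituting~\eqref{eq:means} and $\lambda=\theta y+\eps$ yields the identity
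\begin{equation}\label{eq:F}
F=-\Big(\frac{b^2}2+\frac\delta8\Big)\mu y-\Big(\rho p-\frac{3\mu}8\Big)\eps+\gamma h+\E\Big[\frac v4\lag N,B\rag+\frac{\zeta J}2-\frac R2\Big],
\end{equation}
where
\[
\gamma=\Big(\frac\theta2-\frac18\Big)d-\frac{\theta\rho\mu}2-\frac\rho2
=\Big(\frac\theta2-\frac18\Big)y-\Big(\frac18-\frac{\theta^2}2\Big)\mu-\frac\rho2\leq\frac y{24}.
\]
We will show that $F\leq-\rho\eps/2<0$.

\paragraph{Step 3: bounds on the terms of~\eqref{eq:F}.}
We split $\gamma h=\gamma\theta\omega+\gamma\rho\E\zeta+\gamma\eps_1$, and keep the middle term as it is.

\emph{(i) The terms in $\mu y$ and $\omega$.} By $d\omega\leq\mu y$ and~\eqref{eq:omega},
\begin{equation}\label{eq:b1}
-\Big(\frac{b^2}2+\frac\delta8\Big)\mu y+\gamma\theta\omega\leq-\Big(\frac{\delta d}4+\frac{\theta^2\rho\mu}2\Big)\E(\|K\|_F^2+\zeta).
\end{equation}

\emph{(ii) The terms in $\eps$ and $\eps_1$.} Let $\Gamma=p-\frac12-\rho^{-1}(\frac{3\mu}8+\frac y{24})$. Since $p=\frac32(d+1)+\delta p$ and $\rho\geq\frac23$, we have $\Gamma\geq\frac{15d}{16}+\delta d+1$. By $\gamma\eps_1\leq y\eps/24$ and~\eqref{eq:D},
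\begin{equation}\label{eq:b2}
-\Big(\rho p-\frac{3\mu}8\Big)\eps+\gamma\eps_1\leq-\frac{\rho\eps}2-\Gamma\theta^2\E\zeta-\Big(\frac{15d}{16}+\delta d+1\Big)\E\|D\|_F^2.
\end{equation}

\emph{(iii) The term $R$.} Put $G=X^\top\Psi$. By~\eqref{eq:D}, $\|X\|\leq1$ and $\|\Psi\|\leq2$,
\begin{align*}
\lag\Lambda,XX^\top\Psi\rag&=\theta\|G\|_F^2+\Tr(DXG)\geq\theta\|G\|_F^2-\|D\|_F\|G\|_F,\\
\lag N,PXX^\top\rag&=\Tr(G^\top X^\top N\Psi)\geq(\rho-\theta)\|G\|_F^2-2\|D\|_F\|G\|_F.
\end{align*}
Thus $R\geq(\frac14+b^2)\|G\|_F^2-(\frac12+3b)\|D\|_F\|G\|_F$. Since $(\frac12+3b)^2\leq2+8b^2$ for $0\leq b\leq\frac12$, completing the square gives
\begin{equation}\label{eq:b3}
-R/2\leq\|D\|_F^2.
\end{equation}

\emph{(iv) The term $\zeta J$.} Let $e=\rho\theta+\delta/4=\frac14+\frac\theta4-\theta^2$. We have $\frac14-\theta\leq\frac\delta4$ and $N\succeq0$. Using~\eqref{eq:D}, $\|\Sigma\|_F^2\leq\Tr P$ and $\rho=\frac23+\frac\delta3$,
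\[
J\leq\rho\lag\Lambda,\Sigma\rag+\tfrac\delta4\lag N,P\rag\leq e\Tr P+\tfrac23\lag D,\Sigma\rag+\delta\lag D,\tfrac13\Sigma-\tfrac14P\rag.
\]
The relation $0\preceq P\preceq2\Sigma\preceq4I_d$ implies $\|\frac13\Sigma-\frac14P\|_F\leq\frac23\sqrt d$. Hence
\begin{equation}\label{eq:b4}
\frac{\zeta J}2\leq\frac e2\zeta(y+v)+\frac\zeta3\lag D,\Sigma\rag+\delta d\|D\|_F^2+\frac{\delta\zeta^2}{36}.
\end{equation}

\emph{(v) The term $v\lag N,B\rag$.} The matrix $Z=MM^\top-X^\top X$ is positive semidefinite with trace $\zeta$, and
\[
\lag X,XX^\top\rag=\lag X,X^\top X\rag=\lag K,X^\top X\rag+\|MM^\top\|_F^2-\lag MM^\top,Z\rag.
\]
Write $\rho\zeta+\theta\lag MM^\top,Z\rag=a\zeta$, where $a\in[\rho,1]$ depends on the node. By~\eqref{eq:D},
\[
\lag N,B\rag=n_0+\theta\Tr K+\frac{a\zeta}2-\frac\theta2\lag K,X^\top X\rag-\lag D,B\rag,
\]
with the constant $n_0=\rho(d-\frac\mu2)+\theta(\mu-\frac12\|MM^\top\|_F^2)\geq\rho d-b\mu$. Since $\|X^\top X\|_F^2\leq\mu$,
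\[
\frac\theta8\,|v\lag K,X^\top X\rag|\leq\frac{\theta^2\rho\mu}2\|K\|_F^2+\frac{v^2}{128\rho}.
\]
Using $\E v=-\E\zeta$, we conclude that
\begin{equation}\label{eq:b5}
\E\frac v4\lag N,B\rag\leq\E\Big[-\frac{\rho d-b\mu}4\zeta-\frac{\theta v(v+\zeta)}8+\frac{av\zeta}8+\frac{\theta^2\rho\mu}2\|K\|_F^2+\frac{v^2}{128\rho}-\frac v4\lag D,B\rag\Big].
\end{equation}

\paragraph{Step 4: reduction to three quadratic forms.}
Insert~\eqref{eq:b1}--\eqref{eq:b5} into~\eqref{eq:F}. The remaining term in $K$ is $-\frac{\delta d}4\|K\|_F^2$, which is at most $-\frac\delta{16}(v+\zeta)^2$ by~\eqref{eq:scalars}. The part $-\delta\zeta^2/16$ of this bound absorbs the last term of~\eqref{eq:b4}. The remaining terms in $D$ are
\[
\lag D,H\rag-\frac{15d}{16}\|D\|_F^2\leq\frac{4}{15d}\|H\|_F^2,\qquad H:=\frac\zeta3\Sigma-\frac v4B.
\]
The coefficient of $v^2$ is $-\frac\theta8-\frac\delta{16}+\frac1{128\rho}=-\frac\rho{16}+\frac1{128\rho}\leq-\frac{23}{768}$. Therefore
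\begin{equation}\label{eq:Q}
F\leq-\frac{\rho\eps}2+\E Q,\qquad Q:=-\frac{23}{768}v^2+cv\zeta-\ell\zeta+\frac4{15d}\|H\|_F^2,
\end{equation}
where $c=\frac a8-\frac{\theta+\delta}8+\frac e2$ and
\begin{align*}
\ell&=\frac{\delta d}4+\frac{\theta^2\rho\mu}2-\rho\gamma+\Gamma\theta^2+\frac{\rho d-b\mu}4-\frac{ey}2\\
&=\Big(\frac12-\frac{3\theta}{8\rho}\Big)\mu+\Big(\frac12-\frac{5\theta}4+\theta^2-\frac{\theta^2}{24\rho}\Big)y+\frac\rho2.
\end{align*}
For $0<\theta\leq\frac13$, we have
\[
\frac19\leq\frac\theta8+\frac e2\leq c\leq\frac\theta4+\frac e2\leq\frac7{36}.
\]
The coefficients of $\mu$ and $y$ in $\ell$ decrease on $[0,\frac13]$, and equal $\frac5{16}$ and $\frac3{16}$ at $\theta=\frac13$. Thus $\ell\geq(5\zeta+5x+3y)/16$. As $\zeta\leq d=y+\zeta+x$, it follows that
\begin{equation}\label{eq:ell}
d\,\ell\zeta\geq\Big(\frac y2+\frac{5\zeta}{16}+\frac{5x}8\Big)\zeta^2.
\end{equation}

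To bound $H$, note that
\[
\|\Sigma\|_F^2\leq y+v,\qquad\|B\|_F^2\leq d-\tfrac34x=y+\zeta+\tfrac14x,\qquad\Tr\Sigma-x\leq\lag\Sigma,B\rag\leq\Tr\Sigma.
\]
With $v_+=\max(v,0)$ and~\eqref{eq:scalars}, these give
\begin{equation}\label{eq:H}
\|H\|_F^2\leq y\Big(\frac{v^2}{16}-\frac{v\zeta}6+\frac{\zeta^2}9\Big)+\zeta\Big(\frac{v\zeta}{36}-\frac{v^2}{48}\Big)+x\Big(\frac{v^2}{64}+\frac{v_+\zeta}6\Big).
\end{equation}
Multiply $Q$ by $d=y+\zeta+x$, and apply~\eqref{eq:ell} and~\eqref{eq:H}. If $v<0$, the coefficients of $v\zeta$ attached to $y$, $\zeta$ and $x$ are all positive, because $c\geq\frac19>\frac2{45}$, so these terms can be dropped. If $v\geq0$, we use $c\leq\frac7{36}$. In both cases,
\begin{align*}
d\,Q\leq&-y\Big(\frac{17}{1280}v^2-\frac3{20}v_+\zeta+\frac{127}{270}\zeta^2\Big)-\zeta\Big(\frac{409}{11520}v^2-\frac{109}{540}v_+\zeta+\frac5{16}\zeta^2\Big)\\
&-x\Big(\frac{33}{1280}v^2-\frac{43}{180}v_+\zeta+\frac58\zeta^2\Big).
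\end{align*}
The three brackets are nonnegative, since their discriminants are negative:
\[
\big(\tfrac3{20}\big)^2<0.024<4\cdot\tfrac{17}{1280}\cdot\tfrac{127}{270},\quad
\big(\tfrac{109}{540}\big)^2<0.042<4\cdot\tfrac{409}{11520}\cdot\tfrac5{16},\quad
\big(\tfrac{43}{180}\big)^2<0.06<4\cdot\tfrac{33}{1280}\cdot\tfrac58.
\]
So $Q\leq0$ at every node. Now~\eqref{eq:Q} gives $F\leq-\rho\eps/2<0$, which contradicts $F\geq0$.\qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{ss:counter}

As in~\cite{WW20,EW24,L26}, we choose the point first and then build a cost matrix for it. The following lemma reduces the Hessian condition to a quadratic form on $\RR^{d\times p}$.

\begin{lemma}\label{lem:build}
Let $(S,N)$ be a random pair taking finitely many values with rational probabilities, where $S\in\St(p,d)$ and $N\succ0$. Put $M=\E S$, and suppose that for some $\rho'\in(0,1)$,
\begin{equation}\label{eq:first}
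\E NS=M,\qquad0\prec\E S^\top N^2S-M^\top M\preceq\rho'\,(\E S^\top NS-M^\top M).
\end{equation}
For $\Phi\in\RR^{d\times p}$, define the quadratic form
\[
h(\Phi)=\min\big\{\E\|N^{-1/2}(\Phi-TS)\|_F^2:\ T\text{ random and symmetric},\ \E S^\top TS=0\big\}.
\]
If $h(\Phi)\leq\|\Phi\|_F^2$ for all $\Phi$, then $S$ is a non-global SOCP of an instance with $\kappa(L)\leq1/(1-\rho')$. It is a local minimizer if, in addition, the inequality is strict for $\Phi\neq0$ and no fixed symmetric $B\neq0$ satisfies $SBS^\top=0$ almost surely.
\end{lemma}
\begin{proof}
Realize the law on $n$ nodes of equal weight. Let $G=NS-M$, so that $\E G=0$. Condition~\eqref{eq:first} says that $Q:=\E G^\top S$ is symmetric and $0\prec\E G^\top G\preceq\rho'Q$. Hence the operator $\cK U=GQ^{-1}\E G^\top U$ satisfies $0\preceq\cK\preceq\rho'$ and $\cK S=G$, and it vanishes on constants.

Define $LU=U-\E U-\cK U$. Its kernel consists of the constants, and its other eigenvalues lie in $[1-\rho',1]$. It is the certificate of $A=-L$ at $\hO_i=I_d$. Since $LS=(I_d-N)S$, the point $S$ is critical with $\Lambda=I_d-N$. It is not constant, because $Q\neq0$.

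Let $h_0$ be the largest eigenvalue of $h$, and let $V$ be tangent. Put $B=-Q^{-1}\E G^\top V$, $U=V+SB$ and $\Phi=\E U$. Then $\cK U=0$, so
\[
(V,\cC V)=(U,\cC U)=(U,NU)-\|\Phi\|_F^2.
\]
For $T$ as in the definition of $h$, we have $(U,TS)=\lag B,\E S^\top TS\rag=0$. Therefore
\[
\|\Phi\|_F^2=(U,\Phi-TS)\leq\sqrt{(U,NU)\,h_0}\,\|\Phi\|_F
\]
for the optimal $T$. This gives $(V,\cC V)\geq(1-h_0)(U,NU)\geq0$.

Under the additional assumptions, $(V,\cC V)=0$ forces $V=-SB$, and tangency then forces $B$ to be skew-symmetric. So the Hessian is positive definite transversally to the orbit $S\cdot\Od(p)$. Since the objective is invariant under $\Od(p)$, the point $S$ is a local minimizer.
\end{proof}

\paragraph{Step 1: the configuration.}
Fix an integer $r$ with $1\leq r\leq\min(k,d-2)$, and numbers $c\in(0,1)$, $q=1-c$ and $m\in(0,q)$. We draw $S$ in one of two ways.
\begin{itemize}
\item With probability $q$, let $S=\blkdiag(\diag(t_1,\dots,t_r),S')$, where the $t_j$ are independent signs with mean $m/q$, and $S'\in\St(p-r,d-r)$.
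\item With probability $c$, let $S=[0_{d\times r},S']$ with $S'\in\St(p-r,d)$, and set $t_1=\dots=t_r=0$.
\end{itemize}
In both cases, the rows of $S'$ are distinct, uniformly chosen coordinate vectors, multiplied by independent fair signs. Given positive numbers $\bar\nu,\nu_0,\nu_*$, let
\[
N=\diag(\nu(t_1),\dots,\nu(t_r),\nu_*,\dots,\nu_*),\qquad\nu(0)=\nu_0,\qquad\nu(\pm1)=\bar\nu\pm\frac{m(1-\bar\nu)}q.
\]
We will take $m$ small, so that $N\succ0$. We abbreviate $t=t_1$, $t'=t_2$, $\nu=\nu(t)$ and $\nu'=\nu(t')$.

Since $\E\nu t=\E t=m$, we have $\E NS=M$. The other matrices in~\eqref{eq:first} are diagonal, and the positivity required there is clear. On the first $r$ and the last $p-r$ coordinates, the upper bound in~\eqref{eq:first} reads, respectively,
\begin{equation}\label{eq:feas}
\bar\nu(\rho'-\bar\nu)(q^2-m^2)\geq(1-\rho')cm^2,\qquad(d-r)\nu_*(\rho'-\nu_*)\geq cr\nu_0(\nu_0-\rho').
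\end{equation}
Any two columns of $S$ are both nonzero with positive probability. Hence the last hypothesis of Lemma~\ref{lem:build} holds.

\paragraph{Step 2: the form $h$.}
The law of $(S,N)$ is unchanged if we flip the sign of a row of $S$ with index above $r$, of a column with index above $r$, or of row $j$ and column $j$ together for $j\leq r$. The form $h$ has the same symmetries. So its only cross terms are between $\Phi_{jl}$ and $\Phi_{lj}$ for $j,l\leq r$, and among $\Phi_{11},\dots,\Phi_{rr}$.

Let $s_a$ and $\Phi_a$ denote the rows of $S$ and $\Phi$. Completing the square gives
\begin{align}
\|N^{-1/2}(\Phi-TS)\|_F^2={}&\sum_a\frac{\|\Phi_a(I_p-S^\top S)\|^2}{N_{aa}}+\sum_{a<a'}\frac{(\lag\Phi_a,s_{a'}\rag-\lag\Phi_{a'},s_a\rag)^2}{N_{aa}+N_{a'a'}}\nonumber\\
&+\sum_{a,a'}\frac{(T_{aa'}-T^0_{aa'})^2}{N_{aa}},\label{eq:square}
\end{align}
where $T^0_{aa'}=(N_{a'a'}\lag\Phi_a,s_{a'}\rag+N_{aa}\lag\Phi_{a'},s_a\rag)/(N_{aa}+N_{a'a'})$.

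Let $\Phi=E_{ab}$ be a matrix unit. The first two sums in~\eqref{eq:square} then add up to $1/N_{aa}$ if column $b$ of $S$ vanishes, to $1/(N_{aa}+N_{a'a'})$ if $S_{a'b}\neq0$ for some $a'\neq a$, and to $0$ if $S_{ab}\neq0$. Moreover, $S^\top T^0S$ averages to zero whenever the sign of row $a$ is fair. So for $a>r$ we may take $T=T^0$. The resulting values, for $b>r$ and for $b\leq r$, are
\begin{equation}\label{eq:h1}
h_1=\frac1{p-r}\Big(\frac{k+(d-r-1)/2-cr}{\nu_*}+\frac{cr}{\nu_0+\nu_*}\Big),\qquad h_2=\frac c{\nu_*}+\E\frac{t^2}{\nu+\nu_*}.
\end{equation}

The formula for $h_1$ is also valid for $r=0$ and any $p>d\geq1$. In that case, $\nu_*=\rho'=1-\frac{d+1}{2p}$ satisfies~\eqref{eq:first} and gives $h_1=1$. This is a twisted state of the kind found in~\cite{EW24,L26}, and it proves the sharpness claim in Theorem~\ref{thm:main}.

For $a\leq r<b$, the only nonzero entries of $\E S^\top T^0S$ are at $(a,b)$ and $(b,a)$. They equal $qg(d-r)/(p-r)$, where $g=q^{-1}\E[t\nu_*/(\nu+\nu_*)]$. We cancel them by subtracting $g\,t_aS_{a'b}$ from $T^0_{aa'}$ and $T^0_{a'a}$, for all $a'>r$. Thus $h(E_{ab})$ is at most
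\[
h_3=\frac k{p-r}\E\frac1\nu+\frac{d-r}{p-r}\Big(\E\frac1{\nu+\nu_*}+g^2\E\Big[\frac{t^2}\nu+\frac{t^2}{\nu_*}\Big]\Big).
\]
Here we used $(k-r)/\nu_0+(r-1)/(2\nu_0)\leq k/\nu_0$ on the event $t=0$.

For $\Phi=\sum_{j\leq r}\phi_jE_{jj}$, take $T$ diagonal with $T_{jj}=\phi_j(t_j-t_j^2m/q)$ for $j\leq r$, and zero otherwise. This gives $h(\Phi)\leq h_4\|\Phi\|_F^2$, where
\[
h_4=\frac c{\nu_0}+\frac{m^2}{q^2}\E\frac{t^2}\nu.
\]

If $r\geq2$, there remain the matrices $(E_{jl}\mp E_{lj})/\sqrt2$ with $j<l\leq r$. They are eigenvectors of $h$, since $t_j$ and $t_l$ are exchangeable. For the minus sign, $\E S^\top T^0S=0$ by the same symmetry. For the plus sign, we subtract $g't_jt_l/\sqrt2$ from $T^0_{jl}$ and $T^0_{lj}$, where $g'=q^{-1}\E[tt'(\nu t+\nu't')/(\nu+\nu')]$. The two eigenvalues are thus at most
\[
h_5=\frac c{\nu_0}+\frac1{4q}\Big(\frac{(q+m)^2}{\nu(1)}+\frac{(q-m)^2}{\nu(-1)}\Big),\qquad h_6=\frac c{\nu_0}+\frac{q^2-m^2}{2q\bar\nu}+g'^2\E\frac{t^2}\nu.
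\]
It now suffices to satisfy~\eqref{eq:feas} and $h_1,\dots,h_6<1$ with $\rho'<1-\frac{d+1}{2p}$. For $r=1$, the conditions on $h_5$ and $h_6$ are not needed.

\paragraph{Step 3: the parameters in the limit.}
Fix $\tau\in[1,\tau_0)$, and set
\[
\theta=\frac1{2\tau},\qquad\rho=1-\theta,\qquad f=1-2\theta,\qquad\chi=2-3\theta.
\]
The assumption $\tau<\tau_0$ is equivalent to
\begin{equation}\label{eq:key}
\chi^2<2\theta^2.
\end{equation}
In this step we evaluate $h_2,\dots,h_6$ at the limiting values $\nu_*=\rho$, $\frac k{p-r}=f$ and $\frac{d-r}{p-r}=2\theta$. The role of $h_1-1$ is played by
\[
h_*:=1+\frac{w-c-1/2}\rho+\frac c{\nu_0+\rho},\qquad w:=\frac{c\,\nu_0(\nu_0-\rho)}{2\theta\rho}.
\]

Let $u=m^2\to0$ and $c=f+2\rho\gamma u$, with $\gamma>0$ to be chosen. Let $\bar\nu$ be the root near $\rho$ that gives equality in the first part of~\eqref{eq:feas} for $\rho'=\rho$. Then $\bar\nu=\rho-\frac{fu}{4\theta\rho}+O(u^2)$ and $\nu(\pm1)=\bar\nu\pm\frac m2+O(m^3)$. In the rest of this step, all equalities hold up to $O(u^2)$. We have
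\[
\E t^2(\nu-\rho)=\frac{\theta u}{2\rho},\qquad\E t^2(\nu-\rho)^2=\frac{\theta u}2,
\]
and Taylor expansion gives
\[
\E\frac{t^2}\nu=\frac q\rho,\qquad\E\frac{t^2}{\nu+\rho}=\frac q{2\rho}-\frac{\theta u}{16\rho^3},\qquad g^2=\frac{\chi^2u}{64\theta^2\rho^2},\qquad g'^2=4g^2.
\]
Consequently,
\begin{align*}
h_*&=-\gamma u+c\Big(\frac1{\nu_0+\rho}-\frac1{2\rho}+\frac{\nu_0(\nu_0-\rho)}{2\theta\rho^2}\Big),\\
h_2&=1+\Big(\gamma-\frac\theta{16\rho^3}\Big)u,\\
h_3&=1+\frac{\chi^2-\theta^2}{8\rho^3}u+cf\Big(\frac1{\nu_0}-\frac1\rho\Big)+2c\theta\Big(\frac1{\nu_0+\rho}-\frac1{2\rho}\Big),\\
h_5&=1+\Big(\gamma+\frac f{4\theta\rho^2}\Big)u+c\Big(\frac1{\nu_0}-\frac1\rho\Big),\qquad h_6=h_5+\frac{\chi^2-2\rho^2-2f^2}{8\theta\rho^3}u.
\end{align*}

\emph{Case $\tau=1$.} Here $\theta=\rho=\chi=\frac12$ and $f=0$. Take $\gamma=\frac18$ and $\nu_0=\frac35$. Then $h_*=-\frac u8(1+\frac1{11}-\frac6{25})$, $h_2=1-\frac u8$, $h_3=1-\frac u{88}$ and $h_4=O(u)$.

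\emph{Case $\tau>1$.} Here $f>0$. Take $\nu_0=\rho+2\rho^2\beta u/(f\chi)$. Then $h_4\to f/\rho<1$, and
\[
h_*=\Big(\frac\beta{2\theta}-\gamma\Big)u,\qquad h_3=1+\Big(\frac{\chi^2-\theta^2}{8\rho^3}-\beta\Big)u,\qquad h_5=1+\Big(\gamma+\frac f{4\theta\rho^2}-\frac{2\beta}\chi\Big)u.
\]
Consider first $\gamma=\theta/(16\rho^3)$ and $\beta=2\theta\gamma$. The coefficient of $u$ in $h_3$ is then $(\chi^2-2\theta^2)/(8\rho^3)$, which is negative by~\eqref{eq:key}. The coefficient in $h_5$ is
\[
\frac1{16\rho^3}\Big(\theta+\frac{4\rho f}\theta-\frac{4\theta^2}\chi\Big)<0,
\]
because $4\rho f/\theta=8\rho(\tau-1)<0.5$ and $4\theta^2/\chi-\theta>(2\sqrt2-1)\theta>0.8$. The coefficient in $h_6$ is smaller still, since $\chi^2<2\theta^2\leq2\rho^2$. Now decrease $\gamma$ slightly, and take $\beta$ slightly below $2\theta\gamma$. These three coefficients stay negative, and those in $h_2$ and $h_*$ become negative.

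In either case, fix a small $m>0$. Then $h_*<0$ and $h_2,h_3,h_4<1$, and also $h_5,h_6<1$ if $\tau>1$. Decrease $\bar\nu$ slightly, so that the first part of~\eqref{eq:feas} is strict for $\rho'=\rho$. Finally, perturb $m$ and $c$ to rational values. All these strict inequalities persist.

\paragraph{Step 4: finite dimensions.}
Fix $\eps>0$ with $h_*+2\eps/\rho<0$. Given $p$, $d$ and $r$, put
\[
a=\frac rp,\qquad\rho'=1-\frac{d+1}{2p}-\eps a,\qquad\nu_*=\rho'-(w+\eps)a.
\]
Then~\eqref{eq:h1} gives the exact formula
\[
\frac{1-a}a(h_1-1)=1+\frac{w+2\eps-c-1/2}{\nu_*}+\frac c{\nu_0+\nu_*}.
\]
Let $(1/d,\,p/d,\,a)\to(0,\tau,0)$. The right side tends to $h_*+2\eps/\rho<0$. The two sides of the second part of~\eqref{eq:feas}, divided by $r$, tend to $2\theta\rho(w+\eps)$ and $2\theta\rho w$. The other conditions converge to the strict inequalities of Step~3.

Hence Lemma~\ref{lem:build} applies whenever $1/d$, $|p/d-\tau|$ and $a$ are small enough, provided that $r=1$ if $\tau=1$. It yields a non-global local minimizer for an instance with
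\[
\kappa(L)\leq\Big(\frac{d+1}{2p}+\frac{\eps r}p\Big)^{-1}<\frac{2p}{d+1}.
\]
For part (b), take $r=\lfloor a_0p\rfloor$ with a small constant $a_0>0$. If part (a) failed along a sequence with $d\to\infty$, then $p/d$ would converge along a subsequence to a point of $[1,\tau_0)$. The construction for that limit, with $r=1$, gives a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $S$ be an SOCP with $y>0$. After fixed orthogonal changes of basis, $M=[\diag(m_1,\dots,m_d),0]$ with $m_j\in[0,1]$. Let $s_j\in\RR^p$ be the $j$-th row of $S$, written as a column. Let $u_j$ and $e_l$ be the standard basis vectors of $\RR^d$ and $\RR^p$. Let $Z$ consist of the last $k$ columns of $S$, which are also columns of $Y$, and put $z=\E\lag N,ZZ^\top\rag$. With $\eta=3k^{-2/5}$, we will prove
\begin{equation}\label{eq:two}
(k-2)\lambda\leq dz,\qquad2\lambda+z\leq(1+\eta)y.
\end{equation}
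These give $(p+d-2)\lambda\leq d(1+\eta)y$, and the theorem follows from $\lambda\geq y/\kappa$.

For $j\leq d$ and $c\in[0,1]$, define
\[
\Xi_j(c)=s_js_j^\top+e_je_j^\top-c(s_je_j^\top+e_js_j^\top),\qquad\beta_j(c)=\E\lag N,S\,\Xi_j(c)S^\top\rag.
\]
We have $\Xi_j(c)\succeq(1-c^2)s_js_j^\top$, $N\succeq0$ and $\E NS=M$. Hence, for any $c_1,\dots,c_d\in[0,1]$,
\begin{equation}\label{eq:beta}
\beta_j(c_j)\geq(1-c_j^2)\E N_{jj}\geq0,\qquad\sum_j\beta_j(c_j)=2\Big(d-\sum_jc_jm_j\Big)-(2\lambda+z).
\end{equation}

\begin{lemma}\label{lem:bin}
Let $I\subseteq\{1,\dots,d\}$ have $r\geq1$ elements, and let $c$ be the average of $m_j$ over $I$. Then $\sum_{j\in I}\beta_j(c)\geq(1-c^2)(r-3)$.
\end{lemma}
\begin{proof}
We may assume $r\geq4$. All indices range over $I$. Put
\[
f_j^\pm=\frac{s_j\pm e_j}2,\qquad a_\pm=\frac1r\sum_j\|f_j^\pm\|^2,\qquad\bar a_\pm=\E a_\pm=\frac{1\pm c}2,\qquad w_\pm=\sqrt{\frac{\bar a_\mp}{a_\pm}},
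\]
with $w_\pm=0$ where $a_\pm=0$. Define
\[
P_{jl}=w_+f_j^+(f_l^+)^\top-w_-f_j^-(f_l^-)^\top,\qquad\Omega_{jl}=P_{jl}-P_{lj},\qquad V_{jl}=S\Omega_{jl}.
\]
Each $\Omega_{jl}$ is skew-symmetric, so $V_{jl}$ is tangent. The inner product $\lag f_j^+,f_l^-\rag$ is antisymmetric in $(j,l)$. It follows that
\[
\sum_{j,l}P_{jl}P_{lj}=r\sum_{j,\pm}\bar a_\mp f_j^\pm(f_j^\pm)^\top=\frac r4\sum_j\Xi_j(c),\qquad\sum_{j,l}P_{jl}^2=\Big(\sum_{j,\pm}w_\pm f_j^\pm(f_j^\pm)^\top\Big)^2\succeq0.
\]
The difference of these two sums is $\sum_{j<l}\Omega_{jl}\Omega_{jl}^\top$. By~\eqref{eq:test} and $N\succeq0$,
\begin{equation}\label{eq:bin}
\frac r4\sum_j\beta_j(c)\geq\sum_{j<l}\|\E V_{jl}\|_F^2.
\end{equation}

Let $\Phi_{jl}=u_je_l^\top-u_le_j^\top$, and let $T$ be the $I\times I$ submatrix of $S$. The skew-symmetric part of $S^\top\Phi_{jl}$ is the matrix $\Omega_{jl}$ with both weights $w_\pm$ replaced by $1$. Expanding the inner products gives
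\[
\sum_{j<l}\lag V_{jl},\Phi_{jl}\rag=\sum_\pm w_\pm\Big(r^2a_\pm^2-\frac14\|I_r\pm T\|_F^2\Big)\geq r\sum_\pm\sqrt{\bar a_\mp}\,\big(ra_\pm^{3/2}-a_\pm^{1/2}\big),
\]
since $\|I_r\pm T\|_F^2\leq2r\pm2\Tr T=4ra_\pm$. The right side is convex in $a_\pm$, so its expectation is at least $r(r-2)\sqrt{\bar a_+\bar a_-}$. Also $\sum_{j<l}\|\Phi_{jl}\|_F^2=r(r-1)$. By the Cauchy-Schwarz inequality, the right side of~\eqref{eq:bin} is at least
\[
\frac{r(1-c^2)}4\cdot\frac{(r-2)^2}{r-1}\geq\frac r4(1-c^2)(r-3).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}]
We use twice the bound $\|\E V\|_F^2\geq2\E\lag V,\Phi\rag-1$, for $\Phi=u_je_l^\top$ with $l>d$. First take $V=\Phi-S\Phi^\top S$ in~\eqref{eq:test}, and sum over $j$ and $l$. This gives
\[
k(d-\lambda)+(d-2)z\geq kd-2\E\|Z\|_F^2.
\]
Since $\E\|Z\|_F^2-z=(Z,\cL Z)\leq\lambda$, the first part of~\eqref{eq:two} follows.

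For the second part, apply~\eqref{eq:beta} with $c_j=m_j$ to get
\[
2\lambda+z\leq2y-\sum_j(1-m_j^2)\E N_{jj}.
\]
This suffices if $\eta\geq1$, so assume $\eta<1$. Take $V=\Phi(I_p-S^\top S)$ in~\eqref{eq:test}, and sum over $l$ only. This gives $k\E N_{jj}\geq k-2\E\|Z\|_F^2\geq k-2y$. If $y\leq\frac32k^{3/5}$, then $\E N_{jj}\geq1-\eta$, and we are done.

Suppose finally that $y>\frac32k^{3/5}$. Let $b=\lceil k^{1/5}\rceil$ and $\psi=\pi/(4b)$. Since $\eta<1$, we have $b+1\leq2k^{1/5}$. Divide $[0,\pi/2]$ into $b$ intervals of length $2\psi$, and group the indices $j$ by the interval that contains $\arccos m_j$. Consider a group $I$ with average $c_I$, whose interval has midpoint $\phi$. The variance of $m_j$ over $I$ is at most
\[
\big(\cos(\phi-\psi)-c_I\big)\big(c_I-\cos(\phi+\psi)\big)=(1-c_I^2)\sin^2\psi-(c_I\cos\psi-\cos\phi)^2.
\]
Therefore $\bar y:=\sum_I|I|(1-c_I^2)$ satisfies $\bar y-y\leq\bar y\sin^2\psi$. So $\bar y\leq(1+\tan^2\psi)y\leq(1+b^{-2})y$. Also $\sum_I(1-c_I^2)\leq\sum_{i=1}^b\sin^2(2i\psi)=(b+1)/2$. Apply~\eqref{eq:beta} with $c_j=c_I$ for $j\in I$, and then Lemma~\ref{lem:bin}:
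\[
2\lambda+z\leq2\bar y-\sum_I(1-c_I^2)(|I|-3)\leq(1+b^{-2})y+\frac{3(b+1)}2\leq(1+3k^{-2/5})y.\qedhere
\]
\end{proof}

\end{document}
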